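# Rectangular GLT sequences on non-matching grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rectangular generalized locally Toeplitz (GLT) sequences of Barbarino, Garoni, Mazza, and Serra-Capizzano, rows and columns are attached to the same grid. We extend their theory to finitely many independently graded $C^1$ grids of comparable fineness, whose sizes may have irrational limiting ratios. The extension requires the relative position of the grids to converge in distribution, which always happens along a subsequence. Under this hypothesis, we strengthen their distribution theorem for one-dimensional spline saddle point matrices in two ways. First, the two spline spaces may use different meshes. The spectral distribution of the whole sequence exists if the local mesh ratio is irrational almost everywhere, and it can fail to exist if this ratio is a rational constant on an interval. Second, we compute the distribution of the Schur complements when the diffusion coefficient vanishes on a set of positive measure, assuming invertible stiffness blocks and a local sign condition. The sign condition cannot be dropped in general.

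**Key words.** spectral distribution, rectangular GLT sequences, non-matching grids, operator-valued symbols, Schur complements, B-splines

**AMS subject classifications.** 15A18, 15B05, 46L51, 65N30, 65D07

## 1. Introduction

Refining the mesh in a numerical method for a linear differential problem produces matrices of growing size. When the mesh is structured, these matrices usually form a GLT sequence, and the limit distribution of their singular values or eigenvalues can be read from a symbol. Two features make this approach effective.

- Sums, products, and (under a rank assumption) pseudoinverses of matrices correspond to the same operations on symbols.
- Symbols pass to the limit under perturbations of small rank and small norm.

Square GLT sequences are treated in [6, 15]. Rectangular ones were introduced by Barbarino, Garoni, Mazza, and Serra-Capizzano [5]. Later developments include tensor products [14] and unbounded domains [1]. Block matrices with Toeplitz blocks of different sizes are studied in [12] for rational size ratios and in [2] for irrational ones. The off-diagonal blocks in these two works are truncations of $[f_{i-j}]$, so they are concentrated near the line $i=j$. The $\alpha$-Toeplitz matrices of [20] are concentrated near a line of integer slope.

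A matrix coupling two independent meshes is instead concentrated near a curve of arbitrary slope, and its entries depend on the relative position of the meshes. To see what is at stake, consider the model application of [5]:
$$A_n=\begin{bmatrix}A_n(1,1)&A_n(1,2)\\A_n(1,2)^T&A_n(2,2)\end{bmatrix},\qquad S_n=A_n(2,2)-A_n(1,2)^TA_n(1,1)^{-1}A_n(1,2).$$
Here $A_n$ discretizes a one-dimensional system with diffusion coefficient $a$ by means of two spline spaces. Theorem 6.4 of [5] gives the distributions of the normalized matrices $A_n$ and $S_n$ when both spaces use the same uniform mesh. For $S_n$, it also requires invertible blocks $A_n(1,1)$ and $a\ne0$ a.e. The same hypotheses on the Schur complement appear in the recent account [13]. The restriction on the meshes is substantial, because adding a single element to one of them can change the limit distribution (Remark 6.5).

In this paper we develop a GLT calculus for non-matching grids in any dimension. Its hypothesis is the existence of a *phase measure*, which records the limiting relative position of the grids. For equal uniform grids we recover the class of [5], and we replace its full rank assumption for pseudoinverses by a necessary and sufficient condition (Theorem 4.6). For the model application we prove the following.

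- If the two graded meshes have a phase measure, then the normalized $A_n$ has a spectral distribution given by a trace formula. We also find the asymptotic rank of $A_n(1,2)$ (Theorem 6.3).
- In the same setting, with $A_n(1,1)$ invertible, the hypothesis $a\ne0$ a.e. can be replaced by a weaker local sign condition (Theorem 6.3). This condition holds for every $a\ge0$. It holds for every real $a$ if the second space has locally at least as many degrees of freedom as the first. It cannot be dropped in general (Theorem 6.7).
- A phase measure exists if the local mesh ratio is irrational a.e. If the ratio is a rational constant on an interval, then, for all spline degrees, the spectral distribution fails to exist for suitable mesh sizes and a suitable smooth $a>0$ (Theorem 6.6).

Several ideas come from earlier work. Our operator-valued symbols are modelled on the description of incommensurate layered materials in [7, 10, 18]. Those papers establish the density of states for fixed lattices, and our result for $A_n$ is of the same type when $a$ is constant and the meshes are uniform with irrational ratio. The phase measure is a Young measure in the spirit of two-scale convergence [3]. The completion argument of Section 4 follows the approach of [4]. The rank computation combines total positivity [8, 16] with a counting argument of Delyon and Souillard [9].

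Section 2 fixes notation and recalls standard facts. Section 3 introduces the phase measure and the algebra of symbols. The calculus is built in Section 4, and its rules are listed in Section 5. Section 6 contains the application.

## 2. Preliminaries

### 2.1. General notation and terminology

- The parameter $n$ ranges over an infinite subset of $\mathbb N$.
- For $\boldsymbol n\in\mathbb N^d$, we put $N(\boldsymbol n)=n_1\cdots n_d$, and $\boldsymbol n\to\infty$ means $\min_in_i\to\infty$. Products, quotients, and integer parts of vectors are componentwise.
- $\mathbb T=\mathbb R/\mathbb Z$. The Lebesgue measure and the indicator function of a set $E$ are $|E|$ and $1_E$.
- For a matrix or operator $A$, we put $|A|=(A^*A)^{1/2}$. Its operator norm is $\|A\|$ and its Moore–Penrose pseudoinverse is $A^\dagger$.

### 2.2. Measurable operators

The following facts can be found in [11, 19]. Let $\mathcal M$ be a von Neumann algebra with a faithful normal finite trace $\tau$. The closed densely defined operators affiliated with $\mathcal M$ form a $*$-algebra $\widetilde{\mathcal M}$, which is stable under the Borel functional calculus of self-adjoint elements. For $\kappa\in\widetilde{\mathcal M}$ and $t>0$, set
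$$\mu_t(\kappa)=\inf\{\lambda\ge0:\tau(1_{(\lambda,\infty)}(|\kappa|))\le t\}<\infty .$$
Then
$$\begin{gathered}\mu_t(\kappa^*)=\mu_t(\kappa),\qquad \mu_t(\eta\kappa\zeta)\le\|\eta\|\,\mu_t(\kappa)\,\|\zeta\|,\\ \mu_{t+t'}(\kappa+\xi)\le\mu_t(\kappa)+\mu_{t'}(\xi),\qquad \mu_{t+t'}(\kappa\xi)\le\mu_t(\kappa)\mu_{t'}(\xi).\end{gathered}\tag{2.1}$$
Moreover, $\tau(f(|\kappa|))=\int_0^{\tau(1)}f(\mu_t(\kappa))\,dt$ for continuous nondecreasing $f$ with $f(0)=0$. With $\|\kappa\|_0=\tau(\min(|\kappa|,1))$, this gives
$$t\mu_t(\kappa)\le\tau(|\kappa|),\qquad |\tau(\kappa)|\le t\|\kappa\|+\tau(1)\mu_t(\kappa)\quad(\text{the latter for }\kappa\in\mathcal M),\tag{2.2}$$
$$t\min(\mu_t(\kappa),1)\le\|\kappa\|_0\le t+\tau(1)\mu_t(\kappa).\tag{2.3}$$

We say that $\kappa_m\to\kappa$ *in measure* if $\mu_t(\kappa_m-\kappa)\to0$ for all $t>0$. Bounded strong convergence implies convergence in measure, and $\mathcal M$ is dense in $\widetilde{\mathcal M}$.

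The *rank* of $\kappa$ is $\operatorname{rk}\kappa=\tau(1_{(0,\infty)}(|\kappa|))=\operatorname{rk}\kappa^*$. Its pseudoinverse is $\kappa^\dagger=f(\kappa^*\kappa)\kappa^*$, where $f(0)=0$ and $f(\lambda)=1/\lambda$ for $\lambda>0$. The element $1-\kappa^\dagger\kappa$ is the projection onto $\ker\kappa$. If it vanishes, then $\kappa^\dagger$ is a two-sided inverse of $\kappa$.

### 2.3. Approximating classes of sequences

Fix $\boldsymbol n=\boldsymbol n(n)\to\infty$. Section 2.2 applies to square matrices $A_n$ of size comparable to $N(\boldsymbol n)$, with the trace $\tau_n=\operatorname{tr}/N(\boldsymbol n)$. In this case,
$$\mu_t(A_n)=\min\{\|A_n-R\|:\operatorname{rank}R\le tN(\boldsymbol n)\}.$$
Put $\mu_t(\{A_n\}_n)=\limsup_n\mu_t(A_n)$. A sequence is *sparsely unbounded* (s.u.) if this quantity is finite for all $t>0$. It is *zero-distributed* if the quantity vanishes for all $t>0$. By (2.1), sums and products of s.u. sequences are s.u., and the product of an s.u. sequence and a zero-distributed sequence is zero-distributed.

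The family $\{\{B_{n,m}\}_n\}_m$ is an *approximating class of sequences* (a.c.s.) for $\{A_n\}_n$ if $\mu_t(\{A_n-B_{n,m}\}_n)\to0$ as $m\to\infty$, for all $t>0$. This restates the usual definition by small-rank and small-norm corrections.

## 3. Phase measure

### 3.1. Definition of phase measure

**Definition 3.1** (grid system). Let $\Omega\subset\mathbb R^d$ be open and bounded. A grid system consists, for $\alpha=1,\dots,L$, of a $C^1$ diffeomorphism $\Phi_\alpha$ from $\Omega$ onto $(0,1)^d$, a block size $r_\alpha\in\mathbb N$, and multi-indices $\boldsymbol n_\alpha=\boldsymbol n_\alpha(n)\to\infty$. We require that
$$J_{\alpha,n}(x)=\operatorname{diag}(\boldsymbol n_\alpha)\,D\Phi_\alpha(x)\operatorname{diag}(\boldsymbol n)^{-1}$$
converge locally uniformly on $\Omega$ to an invertible matrix $J_\alpha(x)$.

The requirement holds, for example, if $\boldsymbol n=(n,\dots,n)$ and each $\boldsymbol n_\alpha/n$ converges in $(0,\infty)^d$. We write
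$$\Phi_{\alpha,n}=\boldsymbol n_\alpha\Phi_\alpha,\qquad \boldsymbol\Phi_n=(\Phi_{\alpha,n})_{\alpha=1}^L,\qquad J(x)y=(J_\alpha(x)y)_{\alpha=1}^L,\qquad g_\alpha=|\det J_\alpha|.$$
Taking determinants shows that $N(\boldsymbol n_\alpha)/N(\boldsymbol n)$ tends to $c_\alpha=\int_\Omega g_\alpha\in(0,\infty)$. The *nodes* of grid $\alpha$ are
$$x_{\alpha,i}=\Phi_{\alpha,n}^{-1}(i+\tfrac12\mathbf 1),\qquad \mathbf0\le i\le\boldsymbol n_\alpha-\mathbf1.$$

Uniformly for $x$ in compact subsets of $\Omega$ and $y$ in bounded sets,
$$\begin{aligned}\Phi_{\alpha,n}(x+y/\boldsymbol n)-\Phi_{\alpha,n}(x)&\to J_\alpha(x)y,\\ \boldsymbol n\bigl(\Phi_{\alpha,n}^{-1}(\Phi_{\alpha,n}(x)+y)-x\bigr)&\to J_\alpha(x)^{-1}y.\end{aligned}\tag{3.1}$$
Indeed, both left-hand sides vanish at $y=0$. Their Jacobians in $y$ are $J_{\alpha,n}$ and $J_{\alpha,n}^{-1}$, evaluated at points that tend to $x$ uniformly.

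**Definition 3.2** (phase measure). A measure $\nu$ on $\Omega\times\mathbb T^{dL}$ is the phase measure of the grid system if
$$\int_\Omega f(x,\boldsymbol\Phi_n(x))\,dx\to\int f\,d\nu$$
for every bounded continuous function $f$ on $\Omega\times\mathbb T^{dL}$.

The measures on the left all have Lebesgue measure as their first marginal. They are therefore tight, and every subsequence has a further subsequence with a phase measure. We disintegrate $\nu=dx\,\nu_x(d\omega)$, where each $\nu_x$ is a probability measure.

### 3.2. Computation of the phase measure

**Proposition 3.3.** *Let $\nu$ be the phase measure along a subsequence.*

1. *For every $y\in\mathbb R^d$, the map $(x,\omega)\mapsto(x,\omega+J(x)y)$ preserves $\nu$.*
2. *For $k\in\mathbb Z^{dL}$, the coefficient $\hat\nu_x(k)=\int e^{2\pi\mathrm ik\cdot\omega}d\nu_x$ vanishes for a.e. $x$ with $J(x)^Tk\ne0$. In particular, each $\omega_\alpha$ is uniformly distributed on $\mathbb T^d$.*

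*If $J(x)^Tk\ne0$ a.e. for every $k\ne0$, then the whole sequence has phase measure $dx\,d\omega$.*

*Proof.* Take $f\in C_c(\Omega\times\mathbb T^{dL})$ in Definition 3.2, replace $x$ by $x+y/\boldsymbol n$, and use (3.1). This proves item 1. Apply it to $f=\chi(x)e^{2\pi\mathrm ik\cdot\omega}$ with $\chi\in C_c(\Omega)$. For a.e. $x$ and all rational $y$, we get $\hat\nu_x(k)(e^{2\pi\mathrm ik\cdot J(x)y}-1)=0$, which proves item 2. Under the last hypothesis, all subsequential limits equal $dx\,d\omega$. ∎

**Example 3.4.** Let $\Omega=(0,1)$, $L=2$, $\boldsymbol n=\boldsymbol n_1=n$, and $\boldsymbol n_2=m_n$, with $m_n/n\to c\in(0,\infty)$. For increasing $\Phi_1,\Phi_2$, we have $g_1=\Phi_1'$ and $g_2=c\Phi_2'$. We call $g_2/g_1$ the *local mesh ratio*. Below, $u,v$ are coprime positive integers.

(a) If $g_2/g_1$ is irrational a.e., the phase measure exists and equals $dx\,d\omega$.

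(b) Suppose that, on an open interval $I$, we have $g_2/g_1=u/v$ and $vm_n\Phi_2-un\Phi_1\to\vartheta$ pointwise modulo 1. For any subsequential phase measure and a.e. $x\in I$, Definition 3.2 gives $\hat\nu_x(-ju,jv)=e^{2\pi\mathrm ij\vartheta(x)}$ for $j\in\mathbb Z$. The other coefficients vanish by Proposition 3.3. Thus $\nu_x$ is uniform on the circle $\{v\omega_2-u\omega_1=\vartheta(x)\}$, which is a single orbit of $\omega\mapsto\omega+J(x)y$.

(c) Suppose that $\Phi_1=\Phi_2$ and $c=u/v$, and put $\delta_n=vm_n-un$. If $\delta_n$ is a constant $\delta$, the phase measure exists and is given by (b) with $\vartheta=\delta\Phi_1$. If $|\delta_n|\to\infty$, it equals $dx\,d\omega$ by Proposition 3.3 and the Riemann–Lebesgue lemma.

Until the end of Section 5, we fix a grid system with phase measure $\nu$.

### 3.3. Kernel matrices and their traces

We consider square matrices with an $r_\alpha\times r_\beta$ block for each pair of nodes $x_{\alpha,i},x_{\beta,j}$. Their local models act on
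$$\mathcal H=\bigoplus_{\alpha=1}^L\ell^2(\mathbb Z^d;\mathbb C^{r_\alpha}).$$
In both settings, $P_\alpha$ is the coordinate projection onto grid $\alpha$. For $(x,\omega)\in\Omega\times\mathbb R^{dL}$, the *local nodes* are
$$y_{\alpha,i}=J_\alpha(x)^{-1}(i+\tfrac12\mathbf1-\omega_\alpha),\qquad i\in\mathbb Z^d.$$

**Definition 3.5** (kernel matrix). A kernel is a family $h=(h_{\alpha\beta})$ of functions $h_{\alpha\beta}\in C_c(\Omega\times\mathbb R^d;\mathbb C^{r_\alpha\times r_\beta})$, extended by zero outside $\Omega$. It defines matrices $T_n(h)$ and operators $\hat h(x,\omega)$ on $\mathcal H$ by
$$\begin{aligned}T_n(h)_{(\alpha,i),(\beta,j)}&=h_{\alpha\beta}\bigl(\tfrac12(x_{\alpha,i}+x_{\beta,j}),\ \boldsymbol n(x_{\alpha,i}-x_{\beta,j})\bigr),\\ \hat h(x,\omega)_{(\alpha,i),(\beta,j)}&=h_{\alpha\beta}(x,\ y_{\alpha,i}-y_{\beta,j}).\end{aligned}$$

Both have a uniformly bounded number of nonzero blocks in each row and column; for $T_n(h)$ this follows from (3.1). Their norms are therefore uniformly bounded. Their adjoints come from the kernel $h^*_{\alpha\beta}(x,y)=h_{\beta\alpha}(x,-y)^*$.

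For a bounded measurable field $\kappa(x,\omega)$ of operators on $\mathcal H$, define
$$\tau(\kappa)=\sum_{\alpha=1}^L\int_{\Omega\times[0,1)^{dL}}g_\alpha(x)\operatorname{tr}\kappa(x,\omega)_{(\alpha,\mathbf0),(\alpha,\mathbf0)}\,d\nu(x,\omega).\tag{3.2}$$
Let $\mathcal E$ be the $*$-algebra generated, under componentwise operations, by the pairs $(\{T_n(h)\}_n,\hat h)$ and $(\{P_\alpha\}_n,P_\alpha)$.

**Proposition 3.6.** *If $(\{A_n\}_n,\kappa)\in\mathcal E$, then $\tau_n(A_n)\to\tau(\kappa)$.*

*Proof.* We have $\tau_n(P_\alpha)\to r_\alpha c_\alpha=\tau(P_\alpha)$, and multiplying a kernel matrix by $P_\alpha$ gives a kernel matrix. It is thus enough to consider $A_n=T_n(h_1)\cdots T_n(h_l)$ and $\kappa=\hat h_1\cdots\hat h_l$. A change of variables in each cell gives
$$\tau_n(A_n)=\sum_\alpha\int_\Omega|\det J_{\alpha,n}(x)|\operatorname{tr}(A_n)_{(\alpha,\lfloor\omega_\alpha\rfloor),(\alpha,\lfloor\omega_\alpha\rfloor)}\,dx,\qquad\omega=\boldsymbol\Phi_n(x).$$
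For large $n$, the integrand is supported in a fixed compact subset of $\Omega$.

Expand the diagonal block as a sum over closed paths of length $l$. By (3.1), every index $(\beta,j)$ on a contributing path satisfies $|j-\omega_\beta|\le C$, with $C$ independent of $x$ and $n$. The same holds for the expansion of $\kappa(x,\omega)$. For such indices, (3.1) gives $\boldsymbol n(x_{\beta,j}-x)=y_{\beta,j}+o(1)$ uniformly. Since the kernels are uniformly continuous,
$$\tau_n(A_n)=\int_\Omega W(x,\boldsymbol\Phi_n(x))\,dx+o(1),$$
where
$$W(x,\omega)=\sum_\alpha g_\alpha(x)\operatorname{tr}\kappa(x,\omega)_{(\alpha,\lfloor\omega_\alpha\rfloor),(\alpha,\lfloor\omega_\alpha\rfloor)}.$$
The function $W$ is bounded. It is $\mathbb Z^{dL}$-periodic in $\omega$, because an integer shift only relabels the local nodes. It is continuous wherever no coordinate of $\omega$ is an integer, hence $\nu$-a.e. by Proposition 3.3. The integrals therefore converge to $\int W\,d\nu=\tau(\kappa)$. ∎

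**Remark 3.7.** We may delete $o(N(\boldsymbol n))$ scalar indices from each grid and append $o(N(\boldsymbol n))$ new ones, on which kernel matrices are set to zero. Each product above changes by a matrix of bounded norm and rank $o(N(\boldsymbol n))$, so Proposition 3.6 remains true. We allow such modifications from now on.

### 3.4. The algebra of symbols

The fields $\hat h$ and $P_\alpha$ act pointwise on $L^2(\Omega\times[0,1)^{dL},\nu;\mathcal H)$ and generate a von Neumann algebra $\mathcal M_0$ of bounded fields. Since $g_\alpha\in L^1(\Omega)$, the functional (3.2) is a finite sum of vector functionals, hence positive and normal. By Proposition 3.6, $\tau(\kappa\xi)=\tau(\xi\kappa)$ on a weakly dense subalgebra. Separate weak continuity of multiplication extends this identity to $\mathcal M_0$.

The support of $\tau$ is therefore a central projection. Let $\mathcal M$ be the corresponding direct summand of $\mathcal M_0$, on which $\tau$ is faithful. Equivalently, we identify two fields when $\tau(|\kappa-\xi|^2)=0$. A *symbol* is an element of $\widetilde{\mathcal M}$.

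For a scalar function $\chi$ on $\Omega$, let $D_n(\chi)=\operatorname{diag}(\chi(x_{\alpha,i})I_{r_\alpha})$, with zeros at appended indices. If $\chi\in C_c(\Omega)$, take $h_{\alpha\beta}=\delta_{\alpha\beta}\chi(x)\phi(y)I$, where $\phi(0)=1$ and $\phi$ has sufficiently small support. Then $\hat h=\chi I$, and $T_n(h)=D_n(\chi)$ for large $n$. It follows that $L^\infty(\Omega)$ is contained in the center of $\mathcal M$.

Consequently, a field $\kappa$ defines a symbol whenever $1_{E_m}\kappa\in\mathcal M_0$ for measurable sets $E_m$ increasing to $\Omega$ up to a null set. On such fields, algebraic operations and functional calculus act pointwise.

## 4. Rectangular GLT sequences on non-matching grids

### 4.1. Definition

For a pair $X=(\{A_n\}_n,\kappa)$ with $\kappa\in\widetilde{\mathcal M}$, let $\mu_t(X)$ be the larger of $\mu_t(\{A_n\}_n)$ and $\mu_t(\kappa)$. We write $X_m\to X$ if $\mu_t(X_m-X)\to0$ for all $t>0$. This means a.c.s. convergence of the matrices together with convergence in measure of the symbols.

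**Definition 4.1** (GLT sequence on a grid system). Let $\mathcal G$ be the set of limits of sequences in $\mathcal E$. We write $\{A_n\}_n\sim_{\rm GLT}\kappa$ if $(\{A_n\}_n,\kappa)\in\mathcal G$. A rectangular matrix with rows on grid $\alpha$ and columns on grid $\beta$ is identified with its extension by zero blocks.

Extension by zeros is also the device used in [5]. Here the limiting aspect ratio $r_\alpha c_\alpha/(r_\beta c_\beta)$ can be any positive real number.

### 4.2. GLT algebra

**Theorem 4.2.** *The set $\mathcal G$ is a $*$-algebra and is closed under limits. Every GLT sequence is s.u.*

*Proof.* Let $X_m\to X$ and $Y_m\to Y$ with $X_m,Y_m\in\mathcal E$. For large $m$, we have $\mu_{2t}(X)\le\mu_t(X-X_m)+\mu_t(X_m)<\infty$. Adjoints and linear combinations pass to the limit by (2.1). So do products, because
$$XY-X_mY_m=(X-X_m)Y+X(Y-Y_m)-(X-X_m)(Y-Y_m).$$
Finally, if $Z_m\in\mathcal G$ and $Z_m\to Z$, choose $Z_m'\in\mathcal E$ with $\mu_{1/m}(Z_m-Z_m')\le1/m$. Then $Z_m'\to Z$. ∎

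### 4.3. Singular value and spectral distribution

**Theorem 4.3.** *Let $X=(\{A_n\}_n,\kappa)\in\mathcal G$, and let $F:\mathbb R\to\mathbb C$ be continuous.*

1. *If $X=X^*$, then $F(X)\in\mathcal G$. If $F$ is also bounded, then $\tau_n(F(A_n))\to\tau(F(\kappa))$.*
2. *If $F$ is bounded, then $\tau_n(F(|A_n|))\to\tau(F(|\kappa|))$.*
3. *If $\sup_n\|A_n\|$ and $\|\kappa\|$ are finite, then $\tau_n(A_n)\to\tau(\kappa)$.*

*Proof.* Call a bounded pair *good* if it belongs to $\mathcal G$ and its matrix traces converge to the trace of its symbol. By (2.2), a bounded pair is good if it is the limit of a uniformly bounded sequence of good pairs.

Suppose that $X=X^*$. Taking real parts, we can choose self-adjoint $X_m\in\mathcal E$ with $X_m\to X$. Polynomial approximation and Proposition 3.6 show that $F(X_m)$ is good. The resolvent identity gives
$$\mu_t\bigl((X\pm\mathrm i)^{-1}-(X_m\pm\mathrm i)^{-1}\bigr)\le\mu_t(X-X_m).$$
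The functions $F\in C_0(\mathbb R)$ with $F(X_m)\to F(X)$ thus form a closed subalgebra containing $(\lambda\pm\mathrm i)^{-1}$. By the Stone–Weierstrass theorem, this subalgebra is $C_0(\mathbb R)$. Hence $F(X)$ is good for $F\in C_0(\mathbb R)$.

For general $F$, choose $F_R\in C_c(\mathbb R)$ with $|F_R|\le|F|$ and $F_R=F$ on $[-R,R]$. Then $\mu_t(F(X)-F_R(X))=0$ for $R>\mu_t(X)$, which proves item 1. Applying item 1 to $X^*X$ gives item 2. Applying it to the real and imaginary parts of $X$ gives item 3. ∎

### 4.4. Uniqueness, convergence, and existence

**Theorem 4.4.**

1. *A GLT sequence has a unique symbol. The sequences with symbol $0$ are exactly the zero-distributed ones.*
2. *Let $\{A_n\}_n\sim_{\rm GLT}\kappa$ and $\{B_{n,m}\}_n\sim_{\rm GLT}\kappa_m$. Then $\{\{B_{n,m}\}_n\}_m$ is an a.c.s. for $\{A_n\}_n$ if and only if $\kappa_m\to\kappa$ in measure.*
3. *If $\{B_{n,m}\}_n\sim_{\rm GLT}\kappa_m$ and $\kappa_m\to\kappa$ in measure, then $\{B_{n,l(n)}\}_n\sim_{\rm GLT}\kappa$ whenever $l(n)\to\infty$ slowly enough.*
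4. *Every $\kappa\in\widetilde{\mathcal M}$ is the symbol of a GLT sequence.*

*Proof.* Theorem 4.3 gives $\|A_n\|_0\to\|\kappa\|_0$ for every pair in $\mathcal G$. Applying this to differences and using (2.3), we obtain items 1 and 2. Note that a zero-distributed sequence, paired with $0$, is a limit of the zero pair.

For item 3, let $l(n)$ grow so slowly that, for large $n$ and all $m\le l(n)$,
$$\|B_{n,m}-B_{n,l(n)}\|_0\le\|\kappa_m-\kappa_{l(n)}\|_0+1/l(n).$$
Then $\{\{B_{n,m}\}_n\}_m$ is an a.c.s. for $\{B_{n,l(n)}\}_n$, and $\mathcal G$ is closed.

By the Kaplansky density theorem, the symbols of pairs in $\mathcal E$ are dense in measure in $\mathcal M$, hence in $\widetilde{\mathcal M}$. Item 4 now follows from item 3. ∎

### 4.5. Fundamental examples

Besides kernel matrices and zero-distributed sequences, we need diagonal sampling matrices and a localization rule.

**Proposition 4.5.** *If $\chi$ is bounded and a.e. continuous, then $\{D_n(\chi)\}_n\sim_{\rm GLT}\chi$. Moreover, if $\kappa$ is a symbol and $\{D_n(\chi)A_n\}_n\sim_{\rm GLT}\chi\kappa$ for all $\chi\in C_c(\Omega)$, then $\{A_n\}_n\sim_{\rm GLT}\kappa$.*

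*Proof.* The first claim holds for $\chi\in C_c(\Omega)$ by Section 3.4. In general, choose $\chi_m\in C_c(\Omega)$ with $\tau(|\chi-\chi_m|)\to0$. Convergence of Riemann sums on $(0,1)^d$ gives $\tau_n(D_n(|\chi-\chi_m|))\to\tau(|\chi-\chi_m|)$. Now use (2.2) and the closedness of $\mathcal G$.

For the second claim, choose $\chi_m\in C_c(\Omega)$ equal to 1 on $\bigcup_\alpha\Phi_\alpha^{-1}([1/m,1-1/m]^d)$. Both $\limsup_n\operatorname{rank}(I-D_n(\chi_m))/N(\boldsymbol n)$ and $\operatorname{rk}(1-\chi_m)$ are $O(1/m)$. Closedness applies again. ∎

### 4.6. Pseudoinverses

**Theorem 4.6.** *Let $\{A_n\}_n\sim_{\rm GLT}\kappa$. Then $\liminf_n\operatorname{rank}(A_n)/N(\boldsymbol n)\ge\operatorname{rk}\kappa$, and*
$$\{A_n^\dagger\}_n\sim_{\rm GLT}\kappa^\dagger\iff\frac{\operatorname{rank}A_n}{N(\boldsymbol n)}\to\operatorname{rk}\kappa .$$

*Proof.* By Theorem 4.3, for every $\varepsilon\ge0$,
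$$\liminf_n\tau_n(1_{(\varepsilon,\infty)}(|A_n|))\ge\tau(1_{(\varepsilon,\infty)}(|\kappa|)).\tag{4.1}$$
The case $\varepsilon=0$ is the first assertion.

($\Rightarrow$) Apply Theorem 4.3(3) to the projections $A_n^\dagger A_n$.

($\Leftarrow$) Put $X=(\{A_n\}_n,\kappa)$ and $f_\varepsilon(\lambda)=1/\max(\lambda,\varepsilon^2)$. The pair $f_\varepsilon(X^*X)X^*$ belongs to $\mathcal G$. The rank of $A_n^\dagger-f_\varepsilon(A_n^*A_n)A_n^*$ is the number of singular values of $A_n$ in $(0,\varepsilon)$. By (4.1) and the hypothesis, this number divided by $N(\boldsymbol n)$ has upper limit at most $\tau(1_{(0,\varepsilon]}(|\kappa|))$. The same quantity bounds the rank of the difference of the symbols, and it tends to 0 with $\varepsilon$. Hence $(\{A_n^\dagger\}_n,\kappa^\dagger)\in\mathcal G$. ∎

The rank condition is of the kind found in Lück's approximation theorem [17]. For a rectangular sequence between grids $\alpha$ and $\beta$, it is automatic when $\operatorname{rk}\kappa=\min(r_\alpha c_\alpha,r_\beta c_\beta)$. On equal grids, this is the full rank case of [5, Theorem 4.6].

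### 4.7. Relation with classical rectangular GLT sequences

**Proposition 4.7.** *Let $\Omega=(0,1)^d$, $\Phi_\alpha=\mathrm{id}$, and $\boldsymbol n_\alpha=\boldsymbol n$ for all $\alpha$, with no deleted or appended indices. Then Definition 4.1 gives the GLT sequences of [5], and the two symbols are related by the Fourier transform.*

*Proof.* The phase measure exists, and $\nu_x$ is uniform on $\{\omega_1=\dots=\omega_L\}$. On this set, $\hat h$ is the Laurent operator generated by $\sum_kh(x,k)e^{\mathrm ik\cdot\theta}$. Thus $\widetilde{\mathcal M}$ is the algebra of measurable functions of $(x,\theta)$ with values in the matrices of order $\sum_\alpha r_\alpha$.

After grouping indices by node, $T_n(h)$ differs by $o(1)$ in norm from a finite sum of products of diagonal sampling and Toeplitz matrices with the same symbol. The classical class contains these sequences, is a $*$-algebra, and is closed under limits [5, Section 5]. It therefore contains $\mathcal G$.

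Conversely, by Theorem 4.4(4), a classical GLT sequence has the same symbol as some sequence in $\mathcal G$. Their difference is zero-distributed, so the classical sequence lies in $\mathcal G$. The rectangular case follows because the classical class is stable under extraction of blocks and extension by zeros [5, Section 5]. ∎

## 5. Summary of the theory

On a grid system with a phase measure, we have proved the following rules. The labels match the corresponding properties in [5].

- **GLT 0.** Symbols are unique, and every element of $\widetilde{\mathcal M}$ occurs as a symbol.
- **GLT 1.** The symbol and the trace (3.2) give the singular value distribution, and also the spectral distribution in the Hermitian case.
- **GLT 3.** Kernel matrices, diagonal samplings of bounded a.e. continuous functions, and zero-distributed sequences are GLT sequences.
- **GLT 4.** Symbols respect adjoints, linear combinations, and products. They respect pseudoinversion exactly when the normalized ranks converge to the rank of the symbol.
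- **GLT 5.** Symbols respect continuous functions of Hermitian sequences.
- **GLT 6.** The sequence $\{A_n\}_n$ has symbol $\kappa$ if and only if every $\{P_\alpha A_nP_\beta\}_n$ has symbol $P_\alpha\kappa P_\beta$.
- **GLT 7–8.** The class $\mathcal G$ is closed. Within it, a.c.s. convergence is equivalent to convergence in measure of the symbols.

## 6. Application to higher-order finite elements on non-matching meshes

### 6.1. Problem formulation and Galerkin discretization

Let $a\in L^1(0,1)$ be real-valued and let $\rho\in\mathbb R$. The model problem of [5] is
$$-(aw_1')'+w_2'=f_1,\qquad -w_1'-\rho w_2=f_2\qquad\text{in }(0,1),$$
with homogeneous Dirichlet conditions. Given bases $\{\varphi_i\}$ and $\{\psi_j\}$ of two finite-dimensional subspaces of $H_0^1(0,1)$, define
$$K_n=\frac1n\Bigl[\int_0^1a\varphi_j'\varphi_i'\Bigr]_{i,j},\qquad H_n=\Bigl[\int_0^1\psi_j'\varphi_i\Bigr]_{i,j},\qquad M_n=n\Bigl[\int_0^1\psi_j\psi_i\Bigr]_{i,j}.$$
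The Galerkin blocks are $A_n(1,1)=nK_n$, $A_n(1,2)=H_n$, and $A_n(2,2)=-\rho M_n/n$. With the normalization of [5], the matrices of interest are
$$\tilde A_n=\begin{bmatrix}K_n&H_n\\H_n^T&-\rho M_n\end{bmatrix},\qquad nS_n=-\rho M_n-H_n^TK_n^{-1}H_n .$$

### 6.2. B-spline basis functions

Let $\Phi_1,\Phi_2$ be increasing $C^1$ diffeomorphisms of $(0,1)$, extended continuously to $[0,1]$. Their derivatives may vanish or blow up at the endpoints. Let $m_n/n\to c\in(0,\infty)$, so that we are in the setting of Example 3.4. Fix integers $0\le k<p$ and $0\le\ell<q$, and put $r=p-k$ and $s=q-\ell$.

- The $\varphi_i$ are the B-splines of degree $p$ and smoothness $C^k$ with breakpoints $\Phi_1^{-1}(i/n)$.
- The $\psi_j$ are the B-splines of degree $q$ and smoothness $C^\ell$ with breakpoints $\Phi_2^{-1}(j/m_n)$.

As in [5], the end knots have full multiplicity, and the first and last B-splines are omitted. We attach to each cell of the first mesh the $r$ B-splines whose support begins at its left endpoint, and we proceed likewise on the second mesh. Remark 3.7 absorbs the bounded number of exceptions at the boundary. Thus $r_1=r$ and $r_2=s$. The setting of [5] is $\Phi_1=\Phi_2=\mathrm{id}$ and $m_n=n$.

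We use three standard facts [8, 21].

- **(B1)** For fixed knot multiplicities, the polynomial pieces of a B-spline depend continuously on its distinct knots. A continuous B-spline therefore depends continuously on them in $H^1(\mathbb R)$.
- **(B2)** If $B_\iota$ has degree $q$ and all knot multiplicities are at most $q$, then $B_\iota'=e_\iota\eta_\iota-e_{\iota+1}\eta_{\iota+1}$. Here $e_\iota>0$, and the $\eta_\iota$ are the B-splines of degree $q-1$ on the same knots.
- **(B3)** For indices $\iota_1<\dots<\iota_N$ and points $y_1<\dots<y_N$ that are not knots, $\det[B_{\iota_i}(y_j)]\ge0$. The inequality is strict if $B_{\iota_i}(y_i)>0$ for all $i$.

### 6.3. GLT analysis of the discretization matrices

Let $\beta_1,\dots,\beta_r$ be the B-splines of degree $p$, on the integer knots with multiplicity $r$, whose support begins at 0. Define $\gamma_1,\dots,\gamma_s$ in the same way, with degree $q$ and multiplicity $s$. For $(x,\omega)\in(0,1)\times\mathbb R^2$ and $i,j\in\mathbb Z$, the local bases are
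$$\hat\varphi_{i,b}(y)=\beta_b(g_1(x)y+\omega_1-i),\qquad\hat\psi_{j,b}(y)=\gamma_b(g_2(x)y+\omega_2-j).$$
We order each basis lexicographically and write its indices as $\iota$ or $\jmath$. Define the operator fields
$$\mathsf K=\Bigl[\int_{\mathbb R}\hat\varphi_\jmath'\hat\varphi_\iota'\Bigr],\quad \mathsf H=\Bigl[\int_{\mathbb R}\hat\psi_\jmath'\hat\varphi_\iota\Bigr],\quad \mathsf M=\Bigl[\int_{\mathbb R}\hat\psi_\jmath\hat\psi_\iota\Bigr],\quad \mathsf G=\Bigl[\int_{\mathbb R}(\Pi\hat\psi_\jmath)\hat\psi_\iota\Bigr],$$
where $\iota$ is the row index and $\Pi$ is the orthogonal projection of $L^2(\mathbb R)$ onto the closed span of the $\hat\varphi_\iota'$.

In the next two lemmas, we assume that the meshes have a phase measure.

**Lemma 6.1.** *We have*
$$\{K_n\}_n\sim_{\rm GLT}a\mathsf K,\qquad\{H_n\}_n\sim_{\rm GLT}\mathsf H,\qquad\{M_n\}_n\sim_{\rm GLT}\mathsf M.$$
*Moreover, $\mathsf K(x,\omega)$ is injective on $P_1\mathcal H$, and $\mathsf H^*\mathsf K^\dagger\mathsf H=\mathsf G$.*

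*Proof.* The $(i,j)$ block of $\mathsf H$ is $h(x,y_{1,i}-y_{2,j})$, where
$$h(x,z)_{bb'}=\int_{\mathbb R}\beta_b\bigl(g_1(x)(y-z)+\tfrac12\bigr)\,\frac d{dy}\gamma_{b'}\bigl(g_2(x)y+\tfrac12\bigr)\,dy .$$
For $\chi\in C_c(0,1)$, the function $\chi h$ is a kernel. Consider a row of $H_n$ whose node $x$ lies in a fixed compact set, and substitute $x+y/n$ for the integration variable. By (3.1), the nearby breakpoints become $(j-\omega_\alpha)/g_\alpha(x)+o(1)$ uniformly, where $\omega=\boldsymbol\Phi_n(x)$.

By (B1), the entries of $D_n(\chi)H_n-T_n(\chi h)$ tend to 0 uniformly. Each row and column has a bounded number of nonzero entries, so the norm tends to 0. Proposition 4.5 gives the claim for $H_n$. The same argument applies to $M_n$, and to $K_n$ when $a\in C_c(0,1)$.

Write $K_n(a)$ to show the dependence on $a$. On compact sets, the derivatives $\varphi_i'$ are $O(n)$, and their supports have bounded overlap. Bounding the trace norm by the sum of the moduli of the entries gives, for large $n$,
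$$\tau_n(|D_n(\chi)K_n(a)|)\le C_\chi\|a\|_{L^1}.$$
We also have $\tau(|\chi a\mathsf K|)\le C_\chi\|a\|_{L^1}$. Approximation of $a$ in $L^1$, together with (2.2), Theorem 4.2, and Proposition 4.5, settles the general case.

Now let $\mathsf D\mathbf u=\sum_\iota\mathbf u_\iota\hat\varphi_\iota'$ and $\Psi\mathbf v=\sum_\jmath\mathbf v_\jmath\hat\psi_\jmath$. These are bounded maps from $\ell^2$ to $L^2(\mathbb R)$, with $\mathsf K=\mathsf D^*\mathsf D$ and $\mathsf H=-\mathsf D^*\Psi$. If $\mathsf D\mathbf u=0$, then $\sum_\iota\mathbf u_\iota\hat\varphi_\iota$ is a square integrable constant. Local linear independence gives $\mathbf u=0$, so $\mathsf K$ is injective. Finally,
$$\mathsf H^*(\mathsf K+\varepsilon)^{-1}\mathsf H=\Psi^*\mathsf D\mathsf D^*(\mathsf D\mathsf D^*+\varepsilon)^{-1}\Psi .$$
As $\varepsilon\downarrow0$, the left side tends in measure to $\mathsf H^*\mathsf K^\dagger\mathsf H$. The right side is bounded locally in $x$ and tends strongly to $\Psi^*\Pi\Psi=\mathsf G$. ∎

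The functions $rg_1$ and $sg_2$ are the local densities of degrees of freedom of the two spaces. The next lemma shows that the coupling has the largest rank these densities permit.

**Lemma 6.2.** *As symbols, $\mathsf H^\dagger\mathsf H=P_2$ on $\{rg_1\ge sg_2\}$ and $\mathsf H\mathsf H^\dagger=P_1$ on $\{rg_1\le sg_2\}$. Consequently, for every measurable $E\subset(0,1)$,*
$$\operatorname{rk}(1_E\mathsf H)=\int_E\min(rg_1,sg_2).$$

*Proof.* Fix $(x,\omega)$ and put $\lambda=\min(rg_1(x),sg_2(x))$. In this proof, $O(1)$ is uniform in $T>0$, in $\omega$, and for $x$ in compact sets. Let $\mathcal I_T$ and $\mathcal J_T$ index the $\hat\varphi_\iota$ and the $\hat\psi_\jmath$ supported in $[0,T]$. These sets consist of $rg_1T+O(1)$ and $sg_2T+O(1)$ consecutive indices, respectively. Let $\mathsf H_T$ be the corresponding submatrix of $\mathsf H(x,\omega)$.

*Step 1: $\operatorname{rank}\mathsf H_T\ge\lambda T-O(1)$.* Let $C$ exceed the length of every support. Choose $N\ge\lambda T-O(1)$ points $y_1<\dots<y_N$ in $[C,T-C]$, with spacing $1/\lambda$ and avoiding all knots. Each cell of the first local mesh contains at most $r$ of these points, and each cell of the second contains at most $s$.

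The $r$ functions $\hat\varphi_\iota$ attached to a cell are positive in its interior. So are the $s$ B-splines $\eta_\jmath$ of degree $q-1$ attached to a cell of the second mesh. Assigning B-splines to points in order within each cell, we obtain increasing indices $\iota_i\in\mathcal I_T$ and $\jmath_i\in\mathcal J_T$ with $\hat\varphi_{\iota_i}(y_i)>0$ and $\eta_{\jmath_i}(y_i)>0$. The composition formula [16] reads
$$\det\Bigl[\int\hat\varphi_{\iota_i}\eta_{\jmath_j}\Bigr]=\int_{z_1<\dots<z_N}\det[\hat\varphi_{\iota_i}(z_j)]\,\det[\eta_{\jmath_i}(z_j)]\,dz .$$
By (B3), the integrand is nonnegative a.e. and positive near $(y_1,\dots,y_N)$. The determinant is therefore positive.

By (B2), adding one function to the span of the $\hat\psi_\jmath'$, $\jmath\in\mathcal J_T$, gives a space containing all $\eta_\jmath$, $\jmath\in\mathcal J_T$. Hence $\operatorname{rank}\mathsf H_T\ge N-1$.

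*Step 2: passage to the symbol.* Suppose that $rg_1(x)\ge sg_2(x)$. Step 1 gives $\dim\ker\mathsf H_T=O(1)$. The rows in $\mathcal I_T$ involve only $O(1)$ columns outside $\mathcal J_T$. The restrictions to $\mathcal J_T$ of vectors in $\ker\mathsf H(x,\omega)$ thus form a space of dimension $O(1)$.

Let $\mathsf N(x,\omega)$ be the orthogonal projection of $P_2\mathcal H$ onto this kernel. Its compression to $\mathcal J_T$ is a contraction of rank $O(1)$, so
$$\sum_{\jmath\in\mathcal J_T}\mathsf N(x,\omega)_{\jmath\jmath}=O(1).$$
Put $W(x,\omega)=g_2(x)\operatorname{tr}\mathsf N(x,\omega)_{(2,\lfloor\omega_2\rfloor),(2,\lfloor\omega_2\rfloor)}$, a Borel function periodic in $\omega$. Replacing $\omega$ by $\omega+J(x)y$ translates all local B-splines by the same amount, so it leaves $\mathsf H$ and $\mathsf N$ unchanged. Therefore
$$\int_0^TW(x,\omega+J(x)y)\,dy=O(1).$$
Integrate against $\nu$ over $E\times\mathbb T^2$, where $E\subset\{rg_1\ge sg_2\}$ is compact. Proposition 3.3(1) gives $T\tau(1_E\mathsf N)=O(1)$, whence $1_E\mathsf N=0$ in $\mathcal M$.

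This proves the first identity. The second follows by applying Step 2 to $\mathsf H^*$. The rank formula follows from $\tau(1_EP_\alpha)=r_\alpha\int_Eg_\alpha$. ∎

We can now state the main result. Put
$$Z=\{a=0\},\qquad Y=Z\cap\{rg_1>sg_2\},$$
and let $a^\dagger$ equal $1/a$ outside $Z$ and $0$ on $Z$. Define
$$\mathsf A=\begin{bmatrix}a\mathsf K&\mathsf H\\\mathsf H^*&-\rho\mathsf M\end{bmatrix},\qquad\mathsf Q=P_2-1_Z\mathsf H^\dagger\mathsf H,\qquad\mathsf S=-\rho\,\mathsf Q\mathsf M\mathsf Q-a^\dagger\mathsf G .$$
Outside $Z$, the symbol $\mathsf S$ is the Schur complement of $\mathsf A$. On $Z$, it is the compression of $-\rho\mathsf M$ to $\ker\mathsf H$. Our sign condition is the following.

**(S)** Almost every point of $Y$ has a neighborhood on which either $a\ge0$ a.e. or $a\le0$ a.e.

Condition (S) holds if $a\ne0$ a.e., if $a\ge0$ a.e., or if $rg_1\le sg_2$ on $(0,1)$.

**Theorem 6.3.** *Let $a\in L^1(0,1)$ be real-valued, $\rho\in\mathbb R$, $0\le k<p$, and $0\le\ell<q$. Suppose that the meshes of Section 6.2 have a phase measure, and let $\tau$ be given by (3.2).*

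1. *For every $F\in C_c(\mathbb R)$,*
$$\lim_{n\to\infty}\frac1n\sum_iF(\lambda_i(\tilde A_n))=\tau(F(\mathsf A)).\tag{6.1}$$
2. *We have $\frac1n\operatorname{rank}H_n\to\int_0^1\min(rg_1,sg_2)$ and $\{H_n^\dagger\}_n\sim_{\rm GLT}\mathsf H^\dagger$.*
3. *If the matrices $K_n$ are invertible and (S) holds, then, for every $F\in C_c(\mathbb R)$,*
$$\lim_{n\to\infty}\frac1n\sum_iF(\lambda_i(nS_n))=\tau(\mathsf QF(\mathsf S)).\tag{6.2}$$
*The limit measure has mass $cs-\int_Z\min(rg_1,sg_2)$. The missing mass $\int_Z\min(rg_1,sg_2)$ escapes to infinity.*

The matrices in (6.1) and (6.2) are symmetric, so replacing $F$ by $F(|\cdot|)$ gives their singular value distributions.

*Proof.* Item 1 follows from Lemma 6.1 and Theorems 4.2 and 4.3.

For item 2, the lower bound on the rank follows from Theorem 4.6 and Lemma 6.2. For the upper bound, split the integrals defining $H_n$ over a partition of $[0,1]$ into intervals $I$. The contribution of $I$ has at most $n\int_Irg_1+o(n)$ nonzero rows and $n\int_Isg_2+o(n)$ nonzero columns. Hence
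$$\limsup_n\frac{\operatorname{rank}H_n}n\le\sum_I\min\Bigl(\int_Irg_1,\int_Isg_2\Bigr).$$
As the mesh of the partition tends to 0, the piecewise averages of $g_1,g_2$ converge in $L^1$, so the right side tends to $\int_0^1\min(rg_1,sg_2)$. Theorem 4.6 then gives the claim on $H_n^\dagger$.

We turn to item 3. For $z=\pm\mathrm i$, put $B_n=\tilde A_n-zP_2$ and $\mathsf B=\mathsf A-zP_2$. Since $K_n$ and $nS_n-z$ are invertible, so is $B_n$. Let
$$U_n=P_1B_n^{-1}P_2,\qquad V_n=P_2B_n^{-1}P_2 .$$
Then $V_n$ is $(nS_n-z)^{-1}$ extended by zeros, and $\|V_n\|\le1$. We shall prove that
$$\{V_n\}_n\sim_{\rm GLT}(\mathsf S-z)^{-1}\mathsf Q.\tag{6.3}$$
The symbol $\mathsf B$ is singular on $Y$, so $\{B_n^{-1}\}_n$ need not be s.u. We therefore use cut-offs whose commutators with $B_n$ have small rank, a property that survives multiplication by any matrix.

*Step 1: cut-offs.* If $E$ is a finite union of intervals, then $B_nD_n(1_E)-D_n(1_E)B_n$ has rank $O(1)$. Indeed, apart from appended indices, a nonzero entry involves two overlapping B-splines, exactly one of which has its node in $E$. One of their supports must contain a boundary point of $E$, and only $O(1)$ B-splines have this property.

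Now let $E=(0,1)\setminus Y$, and approximate $E$ in measure by finite unions of intervals. Proposition 4.5 and Theorem 4.4(3) provide diagonal projections $D_n$ such that
$$\{D_n\}_n\sim_{\rm GLT}1_E,\qquad\operatorname{rank}(B_nD_n-D_nB_n)=o(n).$$

*Step 2: the resolvent outside $Y$.* Suppose that $\mathsf B(x,\omega)(\mathbf u,\mathbf v)=0$. The imaginary part of the quadratic form gives $\mathbf v=0$, so $a\mathsf K\mathbf u=0$ and $\mathsf H^*\mathbf u=0$. The kernel projection of $\mathsf B$ thus vanishes outside $Z$ by Lemma 6.1, and on $Z\setminus Y$ by Lemma 6.2.

Hence the sequence $B_n'=B_nD_n+I-D_n$ has the invertible symbol $\mathsf B'=1_E\mathsf B+1_Y$. By Theorem 4.6, $\{(B_n')^\dagger\}_n$ has symbol $(\mathsf B')^{-1}$, and $(B_n')^\dagger B_n'-I$ has rank $o(n)$. Also,
$$B_n'D_nB_n^{-1}=D_n+(B_nD_n-D_nB_n)B_n^{-1}.$$
It follows that $D_nB_n^{-1}-(B_n')^\dagger D_n$ has rank $o(n)$, so $\{D_nB_n^{-1}\}_n\sim_{\rm GLT}1_E(\mathsf B')^{-1}$. In particular, $\{D_nU_n\}_n$ and $\{D_nV_n\}_n$ have symbols $\mathsf U$ and $\mathsf V$ satisfying
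$$a\mathsf K\mathsf U+\mathsf H\mathsf V=0,\qquad\mathsf H^*\mathsf U-(\rho\mathsf M+z)\mathsf V=1_EP_2 .$$

Multiplying the first equation by $1_Z\mathsf H^\dagger$ gives $\mathsf V=\mathsf Q\mathsf V$. Multiplying it by $a^\dagger\mathsf H^*\mathsf K^\dagger$ gives $(1-1_Z)\mathsf H^*\mathsf U=-a^\dagger\mathsf G\mathsf V$. We also have $\mathsf Q\mathsf H^*=(1-1_Z)\mathsf H^*$, and $1_Y\mathsf Q=0$ by Lemma 6.2. Multiplying the second equation by $\mathsf Q$ therefore yields $(\mathsf S-z)\mathsf V=\mathsf Q$. Thus
$$\{D_nV_n\}_n\sim_{\rm GLT}(\mathsf S-z)^{-1}\mathsf Q.\tag{6.4}$$

*Step 3: the resolvent on $Y$.* Call a measurable set $E'$ *negligible* if $\{C_nV_n\}_n$ is zero-distributed for some $\{C_n\}_n\sim_{\rm GLT}1_{E'}P_2$. Since $\|V_n\|\le1$, this does not depend on the choice of $C_n$. Null sets are negligible. By the algebra rules, measurable subsets and finite unions of negligible sets are negligible. By Theorem 4.4(2), so are increasing countable unions.

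We claim that $Y$ is negligible. By (S), it suffices to treat $Y\cap I$, where $I\subset(0,1)$ is a compact interval and, for some sign $\epsilon=\pm1$, we have $\epsilon a\ge0$ a.e. near $I$. Put
$$\Delta_n=D_n(1_I),\qquad U_n'=\Delta_nU_n,\qquad V_n'=\Delta_nV_n,\qquad K_n'=\Delta_nK_n\Delta_n .$$
For large $n$, we have $\epsilon K_n'\ge0$. Write $\equiv$ for equality up to rank $O(1)$. Step 1 gives $B_n\Delta_nB_n^{-1}\equiv\Delta_n$, whence
$$K_nU_n'+H_nV_n'\equiv0,\qquad H_n^TU_n'\equiv\Delta_nP_2+(\rho M_n+z)V_n' .$$
The second relation shows that $\{H_n^TU_n'\}_n$ is s.u. For $W_n=|K_n'|^{1/2}U_n'$, the first gives
$$\epsilon W_n^*W_n=(U_n')^*K_nU_n'\equiv-(H_n^TU_n')^*V_n' .$$
Thus $\{W_n\}_n$ is s.u.

Choose $\{L_n\}_n\sim_{\rm GLT}1_{Y\cap I}\mathsf H^\dagger$. Multiplying the first relation by $L_n\Delta_n$, we obtain
$$(L_n\Delta_nH_n\Delta_n)V_n\equiv-\epsilon\,(L_n|K_n'|^{1/2})W_n .$$
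The factor in parentheses on the right has symbol 0, because $a=0$ on $Y$. The right side is therefore zero-distributed. The factor in parentheses on the left has symbol $1_{Y\cap I}\mathsf H^\dagger\mathsf H=1_{Y\cap I}P_2$, by Lemma 6.2. This proves the claim.

It follows that $\{(I-D_n)V_n\}_n$ is zero-distributed, and (6.3) follows from (6.4).

*Step 4: conclusion.* The projection $\mathsf Q$ commutes with $\mathsf S$. Consider the functions $F\in C_0(\mathbb R)$ for which $F(nS_n)$, extended by zeros, forms a GLT sequence with symbol $\mathsf QF(\mathsf S)$. They form a closed subalgebra, which contains $(\lambda\pm\mathrm i)^{-1}$ by (6.3) and so equals $C_0(\mathbb R)$. Theorem 4.3(3) gives (6.2). The mass of the limit is $\tau(\mathsf Q)=cs-\operatorname{rk}(1_Z\mathsf H)$, and Lemma 6.2 completes the proof. ∎

**Remark 6.4.** On equal uniform meshes, $\mathsf K,\mathsf H,\mathsf M$ are the Laurent operators generated by the functions $\kappa=\kappa_{[p,k]}$, $\xi=\xi_{[p,k;q,\ell]}$, and $\mu=\mu_{[q,\ell]}$ of [5]. By Lemma 6.2, $\xi(\theta)$ has full rank a.e. Let the columns of $R(\theta)$ be an orthonormal basis of its kernel. The right side of (6.2) becomes
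$$\frac1{2\pi}\int_{\{a\ne0\}}\int_{-\pi}^\pi\operatorname{tr}F\Bigl(-\rho\mu-\frac{\xi^*\kappa^{-1}\xi}{a(x)}\Bigr)d\theta\,dx+\frac{|Z|}{2\pi}\int_{-\pi}^\pi\operatorname{tr}F(-\rho R^*\mu R)\,d\theta,$$
where the last term is absent if $r\ge s$. For $|Z|=0$, this formula and (6.1) give [5, Theorem 6.4].

The case $|Z|>0$ is compatible with invertibility. If $a$ is the distance from a Cantor set of positive measure, then every $K_n$ is positive definite.

**Remark 6.5.** Take uniform meshes, $p=q=1$, and bounded $a$. Let $b$ be the centered cardinal cubic B-spline, which is the convolution of two hat functions. Example 3.4(c) gives
$$\tau(\mathsf H^*\mathsf H)=\sum_{j\in\mathbb Z}b'(j)^2=\tfrac12\quad\text{if }m_n=n,\qquad\tau(\mathsf H^*\mathsf H)=\int_{\mathbb R}(b')^2=\tfrac23\quad\text{if }m_n=n+1 .$$
The other terms of $\tau(\mathsf A^2)$ are the same in both cases. One additional element thus changes the limit (6.1).

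### 6.4. Sharpness of the hypotheses

We say that $\{\tilde A_n\}_n$ *has a spectral distribution* if the left side of (6.1) exists for every $F\in C_c(\mathbb R)$.

**Theorem 6.6.** *Fix $p,k,q,\ell,\rho,c,\Phi_1,\Phi_2$ as above.*

1. *If $g_2/g_1$ is irrational a.e., then $\{\tilde A_n\}_n$ has a spectral distribution for every real $a\in L^1(0,1)$ and every sequence with $m_n/n\to c$. The distribution does not depend on this sequence.*
2. *If $g_2/g_1$ is a rational constant on an open interval, then there are a smooth $a\ge1$ and integers $m_n=cn+O(1)$ for which $\{\tilde A_n\}_n$ has no spectral distribution.*

*If $g_2/g_1$ is real analytic or piecewise monotone, exactly one of these cases occurs.*

*Proof.* Item 1 follows from Example 3.4(a) and Theorem 6.3. The last assertion holds because, for such functions, a level set of positive measure contains an interval. For item 2, let $g_2/g_1=u/v$ in lowest terms on an open interval $I$.

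*Step 1: a trace that depends on the phase.* Write $\mathsf K=g_1\mathsf K_0$, where $\mathsf K_0$ is constant, positive, and injective. For $w\in\mathbb R$, define finitely supported vectors and a scalar function by
$$\mathbf h_{b'}(w)=\Bigl[\int_{\mathbb R}\beta_b(y-i)\,\frac d{dy}\gamma_{b'}\bigl(\tfrac uv(y-w)\bigr)dy\Bigr]_{(i,b)},\qquad e(w)=\sum_{b'=1}^s\langle\mathsf K_0\mathbf h_{b'}(w),\mathbf h_{b'}(w)\rangle .$$
The vector $\mathbf h_{b'}(w+1)$ is a shift of $\mathbf h_{b'}(w)$, so the continuous function $e$ is 1-periodic.

Let $x\in I$ and $\vartheta=v\omega_2-u\omega_1$. Changing the integration variable to $g_1y+\omega_1$ shows that column $(j,b')$ of $\mathsf H(x,\omega)$ is $\mathbf h_{b'}((vj-\vartheta)/u)$. Along an orbit $\omega+J(x)y$, the number $\vartheta$ is constant, and $\lfloor\omega_2\rfloor$ spends equal time in each residue class modulo $u$. In the situation of Example 3.4(b), we thus have
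$$\tau(\chi\mathsf H^*\mathsf K\mathsf H)=\int_I\chi g_1g_2\,f(\vartheta(x))\,dx,\qquad f(\vartheta)=\frac1u\sum_{j=1}^ue\Bigl(\frac{j-\vartheta}u\Bigr),\tag{6.5}$$
for all $\chi\in C_c(I)$. The function $f$ is continuous and 1-periodic.

We show that $f$ is not constant. Each component of $\mathbf h_{b'}$ is a convolution of piecewise polynomials, and is itself piecewise polynomial with breakpoints in $\frac1u\mathbb Z$. The vectors $\mathbf h_{b'}((j-\vartheta)/u)$ are therefore polynomials in $\vartheta\in(0,1)$.

If all these polynomials were constant, continuity would make each $\mathbf h_{b'}$ constant on $[0,1]$. Its value would be finitely supported and shift-invariant, hence zero. Then $\mathsf H$ would vanish on $I$, contrary to Lemma 6.2. So the largest degree $D$ of these polynomials is positive. Since $\mathsf K_0$ is positive and injective, the coefficient of $\vartheta^{2D}$ in $f$ is positive.

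*Step 2: two different limits.* On $I$, the function $vc\Phi_2-u\Phi_1$ is a constant $C$. For $m_n=\lfloor cn\rfloor+j$ with $j\in\mathbb N$,
$$vm_n\Phi_2-un\Phi_1=nC+v(\lfloor cn\rfloor-cn)\Phi_2+vj\Phi_2 .$$
By a diagonal argument, choose an infinite set $\mathcal N$ along which $nC$ converges modulo 1, $\lfloor cn\rfloor-cn$ converges, and a phase measure exists for every $j$. Denote the corresponding traces by $\tau^{(j)}$. Example 3.4(b) applies with $\vartheta_j=\vartheta_0+vj\Phi_2$, where $\vartheta_0$ is continuous.

Choose $x_0\in I$ with $\Phi_2(x_0)$ irrational. The numbers $\vartheta_j(x_0)$ are dense modulo 1, so $f(\vartheta_j(x_0))\ne f(\vartheta_{j'}(x_0))$ for some $j,j'$. For a smooth bump $\chi\ge0$ supported close enough to $x_0$, the quantity (6.5) differs for $\tau^{(j)}$ and $\tau^{(j')}$.

Let $\mathsf A_0$ and $\mathsf A_1$ be the fields $\mathsf A$ for $a=1$ and $a=1+\chi$. They agree outside $\operatorname{supp}\chi$, and on $\operatorname{supp}\chi$ their norms are bounded by some $R$. Take $F\in C_c(\mathbb R)$ with $F(\lambda)=\lambda^3$ on $[-R,R]$. For either trace,
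$$\tau(F(\mathsf A_1))-\tau(F(\mathsf A_0))=3\tau(\chi\mathsf H^*\mathsf K\mathsf H)+\tau\bigl(((1+\chi)^3-1)\mathsf K^3\bigr).$$
The last term is independent of the phase measure, since $\mathsf K$ does not depend on $\omega$. For at least one of the two coefficients, the limits (6.1) for $j$ and $j'$ therefore differ. Using $j$ and $j'$ alternately along $\mathcal N$ proves item 2. ∎

**Theorem 6.7.** *Take equal uniform meshes, $(p,k)=(2,0)$, $(q,\ell)=(1,0)$, and $\rho=0$. There is a real $a\in L^1(0,1)$ such that every $K_n$ is invertible and the limit in (6.2) does not exist for $F(\lambda)=\max(1-|\lambda|,0)$.*

*Proof.* Fix a closed nowhere dense set $Z_0\subset[0,1]$ with $|Z_0|>3/4$. Let $\mathcal X$ be the Banach space of real $L^1$ functions that vanish on $Z_0$.

On each element, take the basis $w_1,w_2$ of linear polynomials that is $L^2$-dual to the two local hat functions. Together these form a basis $\{w_i\}$ of the discontinuous piecewise linear functions. The matrix $\Gamma_n(a)=[\int aw_iw_j]$ is block diagonal, with $n$ symmetric blocks of order 2.

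The continuous linear map $a\mapsto\Gamma_n(a)$ sends $\mathcal X$ onto the space of all such matrices. Indeed, $w_1^2,w_1w_2,w_2^2$ are linearly independent on the part of each element outside $Z_0$. Hence, for fixed $n$, any small change of the blocks can be produced by a small change of $a$ in $\mathcal X$.

Let $E_n$ be the $2n\times(2n-1)$ matrix of coordinates of the $\varphi_j'$ in this basis, and put $C_n=[\int w_i\psi_j]$. Then $E_n$ has full column rank, and
$$nK_n=E_n^T\Gamma_nE_n,\qquad H_n=-E_n^TC_n .$$
In particular, $\det K_n$ is a nonzero polynomial in the blocks, so $\{a:\det K_n\ne0\}$ is open and dense in $\mathcal X$. When $K_n$ and $\Gamma_n$ are invertible, the matrix $E_n(E_n^T\Gamma_nE_n)^{-1}E_n^T-\Gamma_n^{-1}$ vanishes on the range of $\Gamma_nE_n$. Thus $nS_n$ differs by rank at most one from
$$\Sigma_n(a)=-nC_n^T\Gamma_n(a)^{-1}C_n .$$
By interlacing, $\operatorname{tr}F(nS_n)-\operatorname{tr}F(\Sigma_n)=O(1)$.

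Let $\mathcal O_N^+$ be the set of $a\in\mathcal X$ such that, for some $n\ge N$, the matrix $\Gamma_n(a)$ is invertible and $\operatorname{tr}F(\Sigma_n(a))>3n/4$. Define $\mathcal O_N^-$ in the same way with $\operatorname{tr}F(\Sigma_n(a))<n/4$. Both sets are open. We claim that they are dense.

It suffices to approximate functions $a$ supported in a finite union $I$ of closed intervals disjoint from $Z_0$. Since $|I|<1/4$, for large $n$ there are more than $3n/4$ interior breakpoints whose two adjacent elements miss $I$. Fix such an $n\ge N$.

By an arbitrarily small perturbation of $a$, we can make all blocks invertible and set the blocks of the elements that miss $I$ equal to $\varepsilon\operatorname{diag}(1,-1)$, with $\varepsilon>0$ small. At each of the above breakpoints, the two element contributions to $\Sigma_n$ cancel, and the corresponding row is zero. The perturbed coefficient therefore lies in $\mathcal O_N^+$.

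If we use the blocks $\varepsilon I_2$ instead, each of those rows has the single nonzero entry $-2n/\varepsilon$, on the diagonal. The perturbed coefficient then lies in $\mathcal O_N^-$. This proves the claim.

By Baire's theorem, some $a\in\mathcal X$ lies in every $\mathcal O_N^\pm$ and makes every $K_n$ invertible. For this $a$, the upper limit of $\frac1n\operatorname{tr}F(nS_n)$ is at least $3/4$, and the lower limit is at most $1/4$. ∎
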